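# Exact Simulation of Open Generalized Jackson Networks with Phase-Type Times in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers how quickly parallel processors can complete a long replication of a queueing network with feedback. We treat open, single-class networks of single-server queues with unlimited buffers and Markov routing between distinct stations. The interarrival and service times satisfy a density condition that holds for all phase-type distributions. We prove that, with probability at least $1-\varepsilon$, the relaxation method of Greenberg, Lubachevsky and Mitrani reproduces the first $T$ events exactly after $O(\ln^2(T/\varepsilon))$ iterations. On $P$ processors with shared memory, the running time is then $O((T/P+\ln T)\ln^2(T/\varepsilon))$. The constant depends on the number of nodes and on bounds for the densities and routing probabilities. It is independent of the initial queue lengths, and it remains bounded as the network passes through heavy traffic into overload. For exponential networks, a uniformized version has an explicit bound that depends on the network only through the mean route length. As a consequence, a time constraint growing faster than $\ln^4P$ suffices, with probability tending to one, to complete an unbiased estimate of a mean. Its variance is within essentially a squared logarithm of the ideal, and no condition is placed on the tail of the replication length beyond a finite mean.

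**Keywords:** parallel processors, queueing networks, time-parallel simulation, relaxation, completion time

## 1. Introduction

Simulations of congested queueing networks are slow for two reasons. Many observations are needed, and a single observation may take many events to produce. For example, the natural time scale of a queue with traffic intensity $\rho$ is of order $(1-\rho)^{-2}$ (see [16]). Independent replications on parallel processors address the first difficulty, but they do not shorten any one replication.

Glynn and Heidelberger [6] worked out the statistical consequences. If each processor is stopped at time $t$, then replications longer than $t$ are never seen, and no number of processors makes up for them. One must either let $t$ grow at a rate determined by the tail of the replication length, or wait for some of the long replications. Related completion time questions are studied in [14]. Assigning different queues to different processors offers limited relief, since the speedup is then bounded by the structure of the network (see [13]).

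Can the processors cooperate to finish a long replication exactly, in a time that hardly depends on its length? Can they do so when the network has feedback, has non-exponential service times, and is close to saturation?

For acyclic networks the answer is known to be yes. Greenberg, Lubachevsky and Mitrani [8] simulate such networks by parallel prefix and merging, and Baccelli and Canales [2] treat models that are linear in the max-plus algebra. For networks with cycles, [8] and [9] propose *relaxation*. Each station repeatedly recomputes all of its departures from the arrivals generated in the preceding iteration. Experiments reported there indicate fast convergence, and [4] gives an approximate analysis of a related method for circuit-switched networks. However, we know of no proof that a polylogarithmic number of iterations suffices for generalized Jackson networks with feedback.

Other time-parallel methods rely on the model forgetting its initial state. Time segmentation [1] needs segments longer than a coupling time, which is unbounded in heavy traffic. The fast convergence guarantees for parallel Newton methods in [7] concern smooth recursions with a negative Lyapunov exponent. The parallel method of [15] for Markovian networks is an approximation.

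The present paper proves that relaxation converges rapidly without any assumption of stability or mixing. The results apply to open, single-class networks of single-server queues satisfying the regularity conditions of Section 2. These include all such networks with phase-type times and no immediate feedback to the same station.

1. The first $T$ events are obtained exactly in $O(\ln^2T)$ iterations with high probability (Proposition 4.2, the main result). The speedup is therefore at least of order $P/\ln^2T$ for all $P\le T/\ln T$, and the running time can be brought down to $O(\ln^3T)$.
2. For exponential networks, a uniformized version needs $O(h\ln T)$ iterations, where $h$ bounds the mean route length. This bound is explicit and does not involve the number of queues (Proposition 4.3).
3. Independent replications containing $N$ events in total can be completed in time $O((N/P+\ln^2N)\ln^2N)$ with high probability, however unequal their lengths (Proposition 5.1). This assumes that their outputs can be computed from the path by prefix operations.

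The algorithm is not new; the contribution is its analysis. We compare the iterates with a network in which every transfer between nodes is slightly delayed. As in perturbation analysis [5], the effect of the delay on an event is given by the length of a chain of busy periods. We bound this length by inserting a short pattern of events into the sample path, in the spirit of Kesten's pattern theorem [11]. The resulting constants in (1) and (3) grow very rapidly with the number of nodes.

The paper is organized as follows. Section 2 describes the model and reviews the algorithm. Section 3 bounds the sensitivity of the network to transfer delays, and Section 4 deduces the convergence rate. Completion times of replicated experiments are treated in Section 5, and Section 6 contains a summary.

## 2. Notation and Review

The network has $d$ nodes, each of which is either a *source* or a *station*, and it has at least one of each. Node $i$ is a first come, first served single server with unlimited waiting room. It holds $q_i$ customers at time 0, none of them partly served. A source has $q_i=\infty$, so its service times are the interarrival times of a renewal input stream.

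The $n$th service at node $i$ takes time $S_{in}$, with density $f_i$ and survival function $\bar F_i$. The customer then goes to $R_{in}$, which is station $j$ with probability $p_{ij}$ and the exit with probability $p_{i0}$. We assume that $p_{ii}=0$ and that all of these random variables (r.v.'s) are independent. An *event* is a service completion, and $D_{in}$ denotes the time of event $(i,n)$.

Fix $\theta\ge1$ and $0<\kappa\le1$. Call node $i$ *splittable* if
$$f_i(x)f_i(y)\ge\kappa f_i(x+y)\qquad\text{for all }x,y\ge1. \tag{2.1}$$
The network is *regular* if the following conditions hold.

1. For each node, $e^{\theta x}f_i(x)$ is nondecreasing in $x>0$, and $f_i(1)\ge\kappa$.
2. Each nonzero routing or exit probability is at least $\kappa$.
3. Each station $j$ can be reached from a source, and can reach the exit, along routes of positive probability on which every node other than $j$ is splittable.

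All networks are assumed regular, except in Proposition 4.3. We write $C$ and $c$ for positive constants that depend only on $(d,\theta,\kappa)$ and may change from line to line.

#### Proposition 2.1

Suppose that each station can be reached from a source and can reach the exit, and that each $f_i$ is of phase type. Then the network is regular. The same $\theta$ and $\kappa$ can be used when the distributions are rescaled by factors in a compact subset of $(0,\infty)$.

*Proof:* Write $f(x)=\pi e^{Ax}v$, where $A$ is the subgenerator, $v$ is the vector of absorption rates, and unreachable phases have been removed. If $\theta\ge\max_k|A_{kk}|$, then $A+\theta I$ has nonnegative entries, so $e^{\theta x}f(x)$ is nondecreasing. The numbers $\eta_1=\min_k(e^Av)_k$ and $\eta_2=\min_k(\pi e^A)_k$ are positive. For $x,y\ge1$,
$$f(x)\ge\eta_1\bar F(x),\qquad f(y)\ge\eta_2\max_k(e^{A(y-1)}v)_k\ge\eta_2\max_k(e^{Ay}v)_k .$$
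Since $f(x+y)\le\bar F(x)\max_k(e^{Ay}v)_k$, Equation 2.1 holds for $\kappa\le\eta_1\eta_2$. Also $f(1)\ge\eta_1$. All of these constants vary continuously under rescaling. $\square$

Thus one set of constants covers a family of networks whose traffic intensities approach and exceed one. Lognormal and Pareto (Lomax) densities satisfy condition (1), so they are allowed at stations that condition (3) does not require to be splittable.

We record two consequences of regularity. First, condition (1) gives
$$f_i(x+y)\ge e^{-\theta y}f_i(x),\qquad \bar F_i(x+y)\ge e^{-\theta y}\bar F_i(x). \tag{2.2}$$
In particular, hazard rates are at most $\theta$, and $S_{in}$ stochastically dominates an exponential r.v. with rate $\theta$.

Second, every density has a point $x_0\in[1,1+2/\kappa]$ with $f_i(x_0)\le\kappa/2$. At a splittable node it follows that $f_i(x+x_0)\le f_i(x)/2$ for $x\ge1$, and hence
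$$\bar F_i(x)\le Ce^{-cx}. \tag{2.3}$$

We next review the relaxation method. Let $x=(x_{in})$ be an array of trial event times in $[0,\infty]$. The trial arrival times at node $j$ consist of $q_j$ zeros together with those $x_{in}$ for which $R_{in}=j$. Let $a_{jm}(x)$ be the $m$th smallest of them, or $\infty$ if there are fewer than $m$. The resulting departure times are
$$(\Gamma x)_{jn}=\max_{1\le m\le n}\{a_{jm}(x)+S_{jm}+\cdots+S_{jn}\}. \tag{2.4}$$
Inequalities between arrays are componentwise, and $\wedge$ denotes minimum. For constants $w,H\ge0$, Equation 2.4 gives the familiar properties (cf. [3])
$$x\le y\Rightarrow\Gamma x\le\Gamma y,\qquad \Gamma(x+w)\le\Gamma x+w,\qquad (\Gamma x)\wedge H=\Gamma(x\wedge H)\wedge H. \tag{2.5}$$

For $\delta\ge0$, the *$\delta$-network* uses the same $S_{in}$ and $R_{in}$, but each customer takes time $\delta$ to travel between nodes. Its event times satisfy $D^\delta=\Gamma(D^\delta+\delta)$, and $D^0=D$. The arrivals that determine an event are generated by earlier events, so we have the following property.

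*Causality:* If $x\ge D^\delta$, and $x$ agrees with $D^\delta$ at all events earlier than $e$, then $\Gamma(x+\delta)_e=D^\delta_e$.

Hence the iterates of $x\mapsto\Gamma(x+\delta)$, started from $x\equiv\infty$, decrease and stay above $D^\delta$. The $r$th iterate is exact at the first $r$ events. By Equation 2.5, that iterate is nondecreasing and $r$-Lipschitz in $\delta$. Whatever the value of $\delta$, all events up to time $H$ belong to the almost surely finite set
$$\mathcal E_H=\{(i,n):S_{i1}+\cdots+S_{in}\le H\}.$$
Taking $r=|\mathcal E_H|$ shows that $D^\delta\wedge H$ is continuous and nondecreasing in $\delta$. In particular, $D\le D^\delta$.

Define $x^0\equiv\infty$ and $x^{r+1}=\Gamma x^r$. To simulate $T$ events, the *relaxation algorithm* performs this iteration, but stores only the entries with $n\le T$ and treats the others as infinite. It stops after the first iteration that changes none of the entries lying at or below the $T$th smallest entry of the new array.

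We assume a shared memory machine with concurrent reads. Arithmetic operations, comparisons and the generation of an input r.v. each take unit time. Prefix computations and merges of length $T$ then take time $O(T/P+\ln T)$ (see [10]).

#### Proposition 2.2

Let $T\ge2$. With probability one:

1. When the algorithm stops, its $T$ smallest entries are exactly the first $T$ events.
2. If $x^r$ is exact at the first $T$ events, then the algorithm stops within $r+1$ iterations.
3. Each iteration takes time at most $C(T/P+\ln T)$.

*Proof:* The stored arrays are bounded below by $D$. For part (1), suppose that one of the first $T$ events is wrong before some iteration. By causality, that iteration corrects the earliest such event. The corrected value is at most the $T$th smallest entry of the new array, so the algorithm does not stop.

For part (2), let $s$ be the time of the $(T+1)$st event. Every discarded entry is at least $s$. By Equation 2.5 and induction, the $r$th stored array and $x^r$ have the same minimum with $s$. The stored array is therefore exact at the first $T$ events, and the next iteration passes the test.

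For part (3), the trial arrivals at a station are obtained by merging at most $d$ sorted lists. Equation 2.4 is then evaluated by a prefix sum and a prefix maximum. The stopping test requires one more merge of $d$ lists. $\square$

## 3. Sensitivity to Transfer Delays

In this section we show that a delay $\delta$ moves every event before time $H$ by only $O(\delta\ln H)$, even though the number of delayed transfers is of order $H$.

Consider an event $e$ at node $j$ in the $\delta$-network. If $j$ has been busy from time 0 until $e$, call $e$ a *root*. In particular, every event at a source is a root. Otherwise, the busy period containing $e$ was opened by an arriving customer, and the event that sent this customer is the *parent* of $e$. The *depth* of $e$ is the number of parent steps from $e$ to a root. Following these steps gives
$$D^\delta_e=(\text{a sum of distinct service times})+\delta\cdot\operatorname{depth}(e). \tag{3.1}$$
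Let $K_\delta(H)$ be the largest depth of an event up to time $H$, or 0 if there is no such event.

A *history* $\omega$ lists the time, node and destination of each event, from the first event up to some last one. It determines the number $Q_i(s)$ of customers at each node at each time $s$. It is feasible if each node is nonempty just before each of its events. The duration of a service is the amount of time the node has been nonempty since its previous event (or since time 0). With respect to Lebesgue measure on the event times, a feasible history has density
$$\varphi(\omega)=\prod_{\text{events }i\to j}p_{ij}\,f_i(\text{duration})\ \prod_{\text{nodes }i}\bar F_i(\text{elapsed service time at the last event}). \tag{3.2}$$
The elapsed time of an empty node is 0. No Jacobian appears, since each event time is its duration plus a function of earlier event times.

Fix $H\ge1$. Let $\nu$ be the measure on histories of all lengths with density $e^{-s(\omega)/H}\varphi(\omega)$, where $s(\omega)$ is the time of the last event. By comparison with exponential service times, its total mass is
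$$\mathrm E\sum_e e^{-D^\delta_e/H}\le d\sum_{n\ge1}\Big(\frac{\theta H}{1+\theta H}\Big)^n=d\theta H. \tag{3.3}$$

Let $e_0$ be the last event of a history, and let $e_{l+1}$ be the parent of $e_l$. For a sequence of nodes $v=(v_0,\ldots,v_k)$, let $A(v)$ be the set of histories in which $e_0,\ldots,e_k$ exist and occur at these nodes. Let $A^+(v)$ be the subset in which $e_k$ is not a root.

For each station $j$, let $u(j)$ be its predecessor on a shortest route from a source of the kind described in condition (3). Iterating $u$ leads from $j$ to a source in fewer than $d$ steps, through splittable nodes only. The next result says that the chain of parents always has a fixed chance of moving in this direction.

#### Proposition 3.1

If $0\le\delta\le1$ and $v_k$ is a station, then
$$\nu\big(A(v_0,\ldots,v_k,u(v_k))\big)\ge c\,\nu\big(A^+(v)\big).$$

*Proof:* Put $j=v_k$ and take $\omega\in A^+(v)$, ignoring the null set of histories with ties. Let $b$ be the time of $e_{k+1}$. Its customer finds station $j$ empty at time $b+\delta$. We will insert a pause during which this customer leaves the network and is replaced by one coming from $u(j)$.

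*The construction.* Fix a simple route from $j$ to the exit as in condition (3). List its transfers in order. Then list the transfers along the route from a source to $j$ that is determined by $u$. This gives $m\le2d$ transfers, depending only on $j$. The first is a departure from $j$, the last is $u(j)\to j$, and no other involves $j$. Every station has equally many arrivals and departures in the list, and no node has more than two departures.

Let $Z$ consist of all events of $\omega$ up to and including time $b$, together with the events at $j$ before time $b+\delta$. Put $G=3m+3$. Given $\xi\in(0,1)^m$, form $\omega'$ as follows.

1. Leave the events in $Z$ unchanged.
2. Insert the $l$th listed transfer as an event at time $y_l=b+3l+\xi_l$, for $l=1,\ldots,m$.
3. Postpone all other events by $G$.

Customers sent by events in $Z$ arrive by time $b+2\delta$. Those sent to $j$ arrive by time $b+\delta$, because $p_{jj}=0$. Customers sent by inserted events arrive before time $b+G$. Since the inserted transfers balance at each station, the contents $Q'$ in $\omega'$ satisfy
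$$\begin{aligned}
Q_i'(s+G)&\ge Q_i(s)&&\text{for }i\ne j,\ s\ge b,\text{ with equality for }s\ge b+2\delta,\\
Q_j'(s+G)&=Q_j(s)&&\text{for }s\ge b+\delta.
\end{aligned} \tag{3.4}$$
Thus the postponed events are feasible. The events in $Z$ are preceded at their nodes by the same arrivals as before, so they remain feasible and keep their durations. The first inserted event removes the customer who reached $j$ at time $b+\delta$. Every other inserted event either occurs at a source or follows an inserted arrival at its node. Hence $\omega'$ is feasible.

*The chain of parents.* The events $e_0,\ldots,e_k$ occur after time $b+\delta$, so they are all postponed. For $l<k$, the busy period containing $e_l$ is opened after time $b+2\delta$. By Equation 3.4, $e_{l+1}$ is still the parent of $e_l$.

In $\omega'$, station $j$ is empty between times $y_1$ and $y_m+\delta$. It then receives a customer, and it has no departure until after time $b+\delta+G$. By Equation 3.4, it stays busy until $e_k$. The parent of $e_k$ is therefore the last inserted event, which occurs at $u(j)$. Thus $\omega'\in A(v_0,\ldots,v_k,u(j))$.

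*The change of variables.* The map $(\omega,\xi)\mapsto\omega'$ is one-to-one. Indeed, following $k+1$ parent steps in $\omega'$ locates the last inserted event, and the $m$ inserted events are consecutive in time. Deleting them and subtracting $G$ from all later times recovers $\omega$, and then $b$ and $\xi$.

Partition the domain into countably many pieces by fixing the nodes and destinations of the events and the positions of $e_{k+1}$ and $Z$. On each piece, the map is a permutation of coordinates composed with a unit triangular affine map. It therefore preserves Lebesgue measure.

*The density.* The inserted routing factors in Equation 3.2 have product at least $\kappa^m$. We compare the remaining factors one node at a time. Call the first service at a node that is not completed in $Z$ its *current* service. This service may be unfinished, or not yet begun, at the end of the history. In that case $\bar F_i$ replaces $f_i$ below. This causes no difficulty, since Equation 2.1 integrates to $f_i(x)\bar F_i(y)\ge\kappa\bar F_i(x+y)$.

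By Equation 3.4, no service after the current one is shortened, and the total increase in these durations is at most $2\delta\le2$. By Equation 2.2, their factors are multiplied in total by at least $e^{-2\theta}$. For the current and inserted services there are two cases.

(a) Node $i\ne j$ is busy at time $b$. It then remains busy throughout the pause, and its current service, of duration $x$, is stretched to length $x+G$. If $i$ has inserted events, then it is splittable, and these events cut the stretched service into two or three pieces, each of length at least 1. By Equations 2.1 and 2.2, the new factors have product at least $\kappa^2e^{-\theta G}f_i(x)$.

(b) Node $i$ is empty at time $b$, or $i=j$. By the spacing of the $y_l$, each inserted service at $i$ has duration in $[1,G]$, and so contributes a factor of at least $\kappa e^{-\theta G}$. By Equation 3.4, the current service is not shortened, and it is lengthened by at most $G+2$.

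In both cases, the product of the service factors at the node is multiplied by at least $\kappa^2e^{-\theta(3G+4)}$. The weight $e^{-s(\omega)/H}$ is multiplied by at least $e^{-G}$. Since $G\le6d+3$, the density of $\nu$ at $\omega'$ is at least $c$ times its density at $\omega$. Integrating over $A^+(v)\times(0,1)^m$ gives the result. $\square$

Notice that the argument never asks how long a busy period lasts or how many customers are waiting. This is why stability plays no role.

#### Proposition 3.2

For $0\le\delta\le1$, $H\ge1$ and $k\ge0$,
$$\Pr\{K_\delta(H)\ge k\}\le CHe^{-ck}.$$

*Proof:* Normalize $\nu$ to be a probability measure, and condition on $A(v_0,\ldots,v_k)$. By Proposition 3.1, with probability at least some $c_0>0$, either $e_k$ is a root or its parent occurs at $u(v_k)$. Repeated steps of the second kind reach a source, and hence a root, in fewer than $d$ steps. Therefore
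$$\nu\{\operatorname{depth}(e_0)\ge k+d\}\le(1-c_0^d)\,\nu\{\operatorname{depth}(e_0)\ge k\}.$$
The expected number of events up to time $H$ with depth at least $k$ is at most $e\cdot\nu\{\operatorname{depth}(e_0)\ge k\}$. The result now follows from Equation 3.3. $\square$

#### Proposition 3.3

For $H\ge3$, $L\ge\ln H$ and each $\delta>0$,
$$\Pr\{D^\delta\wedge H\le D+CL\delta\}\ge1-e^{-L}.$$

*Proof:* Suppose first that $\delta\le1$. For each event $e$, the function $y\mapsto D_e^y\wedge H$ is continuous. By Equation 3.1 and the finiteness of $\mathcal E_H$, it always equals one of finitely many affine functions of $y$. Except at the finitely many points where two of these cross, its derivative is either 0 or the depth of $e$, and it is at most $K_y(H)$. Hence
$$D^\delta\wedge H\le D+\int_0^\delta K_y(H)\,dy .$$
Proposition 3.2 gives $\mathrm E\,e^{cK_y(H)}\le CH$ for a sufficiently small $c$. By Jensen's inequality, the same bound holds with $K_y(H)$ replaced by its average over $0\le y\le\delta$. Markov's inequality then gives the result.

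Now suppose that $\delta>1$. Choose $M=\lceil C(H+L)\rceil$ so that, with probability at least $1-e^{-L}/2$, no node completes $M$ services by time $H$. By Equations 2.2 and 2.3, Chernoff's bound and a union bound, the following hold simultaneously for all intervals $I\subset\{1,\ldots,M\}$, with probability at least $1-e^{-L}/2$:
$$\begin{aligned}
&\textstyle\sum_{n\in I}S_{in}\ge c|I|-CL&&\text{for every node }i,\\
&\textstyle\sum_{n\in I}S_{in}\le C(|I|+L)&&\text{for every splittable node }i,\\
&\#\{n\in I:R_{in}=j\}\ge c|I|-CL&&\text{whenever }p_{ij}>0.
\end{aligned} \tag{3.5}$$
We work on the intersection of these two events.

We claim that there are positive constants $\alpha,\beta,C_1$, depending only on $(d,\theta,\kappa)$, such that in the undelayed network, for every station $j$ and $0\le s\le s'\le H$,
$$\begin{aligned}
\#\{\text{arrivals at }j\text{ in }(s,s']\}&\le\beta(s'-s)+C_1L,\\
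\#\{\text{arrivals at }j\text{ from }u(j)\text{ in }(s,s']\}&\ge\alpha(s'-s)-C_1L.
\end{aligned} \tag{3.6}$$
The upper bound follows from the first line of Equation 3.5. For the lower bound, use induction along the routes defined by $u$. By the second line, a splittable node that is busy throughout an interval of length $y$ completes at least $cy-CL$ services in it. This bounds the output of a source.

If $i=u(j)$ is a station, divide $(s,s']$ at the last time that $i$ is empty, if there is one. All customers who arrive at $i$ in the first part also leave in it, and $i$ is busy throughout the second part. By the induction hypothesis, $i$ therefore completes at least $c(s'-s)-CL$ services in $(s,s']$. The third line of Equation 3.5 now gives the claim.

Let $w_j=\sup_n(D^\delta_{jn}\wedge H-D_{jn})^+$ and $w=\max_jw_j\le H$. At a source, $w_j=0$. For a station $j$, define
$$\Delta=w-w_{u(j)},\qquad\gamma=\frac{\alpha\Delta-2C_1L}{\alpha+\beta},\qquad\lambda=w+\delta-\gamma\ge0.$$
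Suppose that the $n$th arrival at $j$ in the undelayed network occurs at time $s$, with $s+\lambda<H$. By time $s+\lambda$, station $j$ of the $\delta$-network has received its initial customers and every transfer whose undelayed time is at most $s-\gamma$. It has also received every transfer from $u(j)$ whose undelayed time is at most $s+\Delta-\gamma$, a number smaller than $H$.

If $\gamma\le0$, these include the first $n$ arrivals. If $\gamma>0$, then by Equation 3.6 at most $\beta\gamma+C_1L$ of the first $n$ are missing, while at least $\alpha(\Delta-\gamma)-C_1L$ later ones are present. These two numbers are equal by the choice of $\gamma$. In both cases the $n$th arrival in the $\delta$-network occurs by time $s+\lambda$.

Equation 2.4 now gives $w_j\le\lambda$, so that
$$w-w_j\ge\frac{\alpha}{\alpha+\beta}\,(w-w_{u(j)})-\delta-CL .$$
Iterate this inequality from a source to a node with $w_j=w$. We obtain $0\ge(\alpha/(\alpha+\beta))^dw-d(\delta+CL)$. Hence $w\le C(\delta+L)\le CL\delta$. $\square$

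## 4. Convergence of the Relaxation Algorithm

We now connect the delayed networks to the algorithm. The following deterministic comparison shows that each iteration gains an amount $\delta$ on the $\delta$-network.

#### Proposition 4.1

Let $z^r=x^r\wedge H$. If $z^r\le D+w$ and $m\delta\ge w$, then $z^{r+m}\le D^\delta\wedge H$.

*Proof:* Put $w_l=(w-l\delta)^+$. We show by induction that $z^{r+l}\le D^\delta+w_l$. This holds for $l=0$ because $D\le D^\delta$. Since $w_l\le\delta+w_{l+1}$, Equation 2.5 gives
$$z^{r+l+1}\le\Gamma z^{r+l}\le\Gamma(D^\delta+\delta+w_{l+1})\le\Gamma(D^\delta+\delta)+w_{l+1}=D^\delta+w_{l+1}.$$
Finally, $w_m=0$. $\square$

Our main result is the following.

#### Proposition 4.2

There is a constant $C=C(d,\theta,\kappa)$ such that, for every regular network, all initial queue lengths, all $T\ge2$ and all $0<\varepsilon\le1/2$:

1. With probability one, the relaxation algorithm returns the same first $T$ events as a sequential simulation with the same inputs $S_{in}$ and $R_{in}$.
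2. With probability at least $1-\varepsilon$, it stops within $C\ln^2(T/\varepsilon)$ iterations. Its running time on $P$ processors is then at most
$$C\,(T/P+\ln T)\ln^2(T/\varepsilon).$$

*Proof:* By Proposition 2.2, it suffices to bound the first $r$ for which $x^r$ is exact at the first $T$ events. Put $H=C_2T/\varepsilon$, with $C_2=C_2(d,\theta,\kappa)$ sufficiently large, and define
$$g=\frac{\varepsilon}{4d\theta T},\qquad J=\lceil\log_2(H/g)\rceil+1,\qquad L=\ln(4JH/\varepsilon).$$
Let $K=\lceil CL\rceil$, where $C$ is the constant of Proposition 3.3, and let $\delta_k=H2^{-k}/(2K)$. Both $J$ and $K$ are $O(\ln(T/\varepsilon))$. Each of the following statements has probability at least $1-\varepsilon/4$.

(a) The first $T$ events occur before time $H-1$. This follows from Equation 2.3 and Markov's inequality, applied to a splittable source.

(b) The first $T$ events are separated from one another by more than $g$. Indeed, hazard rates are at most $\theta$, so given the history up to any event, the next one occurs within time $g$ with probability at most $d\theta g$.

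(c) $D^{\delta_k}\wedge H\le D+K\delta_k$ for $0\le k<J$. This follows from Proposition 3.3.

(d) $K_0(H)\le C\ln(T/\varepsilon)$. This follows from Proposition 3.2.

Assume that all four hold. Initially $z^0\equiv H\le D+H$. If $z^r\le D+H2^{-k}$ with $k<J$, then Proposition 4.1 and (c) give
$$z^{r+2K}\le D^{\delta_k}\wedge H\le D+H2^{-k-1}.$$
Thus every $2K$ iterations halve the error. By (a), for all $r\ge2KJ$,
$$D_e\le x^r_e<D_e+g\qquad\text{at each of the first }T\text{ events}. \tag{4.1}$$

It remains to pass from a small error to none. Let $e=(j,n)$ be one of the first $T$ events. Suppose that $x=x^r$ satisfies Equation 4.1 and is exact at the parent of $e$, if there is one. We show that no term of the maximum in Equation 2.4 exceeds $D_e$. Terms belonging to initial customers do not depend on $x$, so consider the others. Let the $k$th arrival at $j$ be the one that opens the busy period containing $e$, with $k=0$ if $e$ is a root.

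- If $m=k$, then $a_{jk}(x)=a_{jk}(D)$. This is because the parent is exact and, by (b), the earlier arrivals still precede it.
- If $k<m\le n$, then the $m$th arrival finds the server busy. It comes from a different node, so (b) gives $a_{jm}(x)<a_{jm}(D)+g<D_{j,m-1}$.
- If $m<k$, then $a_{jm}(x)+S_{jm}+\cdots+S_{j,k-1}<D_{j,k-1}+g<a_{jk}(D)$, again by (b).

In each case the $m$th term is at most $D_e$, so $x^{r+1}_e=D_e$. By induction on the depth, the first $T$ events are all exact after $2KJ+K_0(H)+1$ iterations. By (d), this number is $O(\ln^2(T/\varepsilon))$. $\square$

The constant obtained in this way is far too large to predict running times. When all distributions are exponential, a different assignment of the randomness gives an explicit bound for networks of any size. The argument resembles the analysis of parallel Glauber dynamics in [12].

Give each node a Poisson stream of *ticks* at its service rate, and consider the first $T$ ticks in the network. Tick $k$ has a node $I_k$ and a destination $J_k$, drawn independently from the routing probabilities of $I_k$. The tick is *effective*, and moves a customer, if its node is nonempty.

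Let $B^0=\emptyset$. Let $B^{r+1}$ be the set of ticks that are effective when each station receives only its initial customers and the arrivals generated by ticks in $B^r$. The ticks can be sorted by node and by destination once, in time $O((T/P+1)\ln T)$ (see [10]). Each iteration is then a segmented prefix computation taking time $O(T/P+\ln T)$, with an absolute constant. If $B^{r+1}=B^r$, then induction on $k$ shows that this is the true set of effective ticks.

#### Proposition 4.3

Consider an open network with exponential interarrival and service times. Let the integer $h$ bound the expected number of services that a customer receives, starting from any node. Then, for all rates and initial queue lengths,
$$\Pr\{B^{r+1}\ne B^r\}\le T\,2^{-\lfloor r/(2h)\rfloor}.$$
In particular, $2h\lceil\log_2(T/\varepsilon)\rceil+1$ iterations suffice with probability at least $1-\varepsilon$.

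*Proof:* An additional arrival at a station raises its queue length by one until the next tick that was previously ineffective. That tick becomes effective, and nothing else changes. Hence the sets $B^r$ increase. Moreover, for $r\ge1$, the number of ticks of $B^{r+1}\setminus B^r$ at station $j$ is at most the number of ticks of $B^r\setminus B^{r-1}$ with destination $j$.

Let $n_r(i)$ be the expected number of ticks of $B^r\setminus B^{r-1}$ at node $i$. Whether tick $k$ belongs to this set is determined by $I_1,\ldots,I_k$ and $J_1,\ldots,J_{k-1}$, and so does not involve $J_k$. Therefore $n_{r+1}(j)\le\sum_in_r(i)p_{ij}$.

Since $\sum_in_1(i)\le T$, it follows that $\mathrm E|B^{r+1}\setminus B^r|$ is at most $T$ times the largest probability that a route contains more than $r$ services. By Markov's inequality and the Markov property, that probability is at most $2^{-\lfloor r/(2h)\rfloor}$. $\square$

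## 5. Completion Time Analysis

We now return to the estimation problem of [6]. A replication ends after $\tau\ge1$ events, where $\tau$ is a finite stopping time, and it produces an output $X$ with mean $\mu$. Given the first $T$ events, we assume that one can decide whether $\tau\le T$, and if so compute $X$, by a bounded number of elementwise and prefix operations. Examples are the time at which a queue first reaches a given level, the number of services by a given time, and the integral of a queue length until the network empties.

To generate $n$ independent replications, proceed in stages $k=1,2,\ldots$. At stage $k$, apply the relaxation algorithm with $T=2^k$ to all unfinished replications simultaneously, retaining the inputs already generated. Let $N=\tau_1+\cdots+\tau_n$, and let $W$ be the time at which the experiment is completed and the sample mean $\hat\mu$ is available. The outputs are exactly i.i.d. copies of $X$, so $\mathrm E\hat\mu=\mu$.

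#### Proposition 5.1

For a regular network, any $n$ and $P$, and $0<\varepsilon\le1/2$, with probability at least $1-\varepsilon$,
$$W\le C\,\big(N/P+\ln^2(2N)\big)\ln^2(N/\varepsilon).$$

*Proof:* The number of iterations that a replication would need at stage $k$ is defined whether or not it reaches that stage. By Proposition 4.2, this number exceeds $C\ln^2(n4^k/\varepsilon)$ with probability at most $\varepsilon/(n2^k)$. With probability at least $1-\varepsilon$, none of these bounds is exceeded. A stage that is executed has $2^k\le2N$, and also $n\le N$. Each stage therefore takes at most $C\ln^2(N/\varepsilon)$ iterations.

If $n_k$ replications enter stage $k$, then an iteration takes time at most $C(n_k2^k/P+\ln(2N))$. The same bound covers generating the inputs, computing the outputs and removing the finished replications. There are at most $\log_2(2N)$ stages, and $\sum_kn_k2^k\le4N$. Summing over the stages gives the result. $\square$

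We next impose a time constraint $t_P$. The network and the replication may depend on $P$, for example through a traffic intensity that tends to one. We require only that the networks be regular with common constants $(d,\theta,\kappa)$.

#### Proposition 5.2

Suppose that $\mathrm E\tau<\infty$ and $0<\sigma^2=\operatorname{Var}X<\infty$ for each $P$, and that $t_P/\ln^4P\to\infty$. Let $\psi_P\to\infty$ arbitrarily slowly, and suppose that
$$n=\Big\lfloor\frac{P\,t_P}{\psi_P\,\mathrm E\tau\,\ln^2(Pt_P)}\Big\rfloor\to\infty .$$
Then, as $P\to\infty$:

1. $\Pr\{W\le t_P\}\to1$.
2. $\hat\mu$ is unbiased, and $\operatorname{Var}\hat\mu\sim\psi_P\ln^2(Pt_P)\,\sigma^2\mathrm E\tau/(Pt_P)$.
3. If the r.v.'s $(X-\mu)^2/\sigma^2$ are uniformly integrable in $P$, then $\sqrt n(\hat\mu-\mu)/\sigma$ converges in distribution to a standard normal r.v. This remains true if the experiment is stopped at time $t_P$ and an arbitrary value is reported when $W>t_P$.

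*Proof:* By Markov's inequality, $N\le Pt_P/(\psi_P^{1/2}\ln^2(Pt_P))$ with probability at least $1-\psi_P^{-1/2}$. Apply Proposition 5.1 with $\varepsilon=1/(Pt_P)$. With probability tending to one,
$$W\le C\big(t_P\,\psi_P^{-1/2}+\ln^4(Pt_P)\big)=o(t_P).$$
This proves part (1). Part (2) holds because $\operatorname{Var}\hat\mu=\sigma^2/n$. Part (3) follows from Lindeberg's theorem and part (1). $\square$

For comparison, measure computer time in events and suppose that each replication stays on one processor. The variance in the central limit theorems of [6] is then $\sigma^2\mathrm E\tau/(Pt)$. The estimator of [6] that averages each processor's completed replications, and then averages over processors, has bias $-\mathrm E[X;\tau>t]$. The constraint must therefore reach well into the tail of $\tau$. When it does, that method is the better choice, since it avoids the logarithmic overhead.

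Proposition 5.2 covers the opposite situation. Suppose, for example, that each replication contains $\lceil\sqrt P\rceil$ events and that $t_P=\ln^5P$. For large $P$, processors working separately complete no replications at all. Working together, they complete more than $\sqrt P$ of them with probability tending to one.

## 6. Summary

This paper has shown that long sample paths of open generalized Jackson networks can be generated exactly, in polylogarithmic parallel time and with nearly linear work. The result holds with high probability under a density condition that covers all phase-type distributions, and it is uniform through heavy traffic and overload. The proof reduces the convergence of relaxation to the sensitivity of the network to transfer delays, and then shows that chains of busy periods are short. For these models, the length of the longest replication enters the completion time of an experiment only through the total work and logarithmic factors.

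Several restrictions remain. Closed networks, multiple customer classes, multi-server stations and finite buffers are not covered. For non-exponential networks, our constant grows very rapidly with the number of nodes. We do not know whether it can be made polynomial, or whether $O(\ln T)$ iterations suffice as they do in Proposition 4.3.
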